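# Combinatorial Dimensions for Estimating Functionals over Arbitrary Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantities of interest in machine learning, such as the Bayes risk, the value of the best policy and the average treatment effect, are averages of a property of a conditional distribution. Some can be estimated even when that distribution cannot be learned. We determine when estimation is possible, for every such functional and every hypothesis class with a finite label set, with no assumption on the covariate distribution. The answer is given by a new combinatorial dimension, which also fixes the sample complexity up to a polynomial. It yields a necessary and sufficient condition for the existence of uniformly consistent doubly robust estimators. We then prove a finer upper bound for Lipschitz functionals. For piecewise affine functionals, including the Bayes risk, this bound is the minimax rate up to logarithms over every convex class with label probabilities bounded away from zero.

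## 1 Introduction

We ask when an average property of a conditional distribution can be estimated, given only that the distribution lies in a known class. VC theory answers the corresponding question for learning. Estimation can be much easier: a treatment effect is estimable from a known propensity score however complex the outcome regression is. Its minimax theory has mostly been built one functional and one class at a time. Kennedy (2022, Section 5.2) lists as open both the rates for other functionals and the rates over non-Hölder classes. We treat general functionals and general classes together, and make three contributions.

1. We introduce the *confusion dimension* and prove that it characterises distribution-free estimability. We assume no smoothness, convexity, identifiability or independence between nuisance functions. Our upper and lower bounds are polynomially related, and each is attained up to logarithms.
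2. We deduce exactly when two models admit a uniformly consistent doubly robust estimator. We also show that a model with finitely many states is either estimable at rate $n^{-1/2}\log n$ or not estimable at all.
3. For Lipschitz functionals we give a rate that charges a class only for directions in which the functional is curved. For piecewise affine functionals we prove a matching lower bound for each convex class with label probabilities bounded below.

### 1.1 Related work

The closest work is that of Hu and Peale (2023), whose mutual VC and fat-shattering dimensions characterise comparative learning and realisable multiaccuracy for a pair of classes. Section 5.1 shows that no function of two separate nuisance classes can decide our question. Cai et al. (2025) characterise the identification of treatment effects from concept classes and give sufficient conditions for estimation. Robins and Ritov (1997) showed that uniform consistency can fail without smoothness, and our first lower bound uses mixtures of their type. Robins and Rotnitzky (2001) studied the existence of doubly robust estimators through estimating functions. Rates for treatment effects and related functionals have been obtained for Hölder classes (Robins et al., 2008), around given estimates (Balakrishnan et al., 2023), and when one nuisance class is learnable (Hirshberg and Wager, 2021; Gu et al., 2026). The Bayes risk has no uniform rate over all distributions (Antos et al., 1999), but is easier to estimate than to attain in some linear models (Kong and Valiant, 2018). General theories exist for affine functionals on convex sets (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009) and for separable problems (Polyanskiy and Wu, 2019). These do not allow the arbitrary constraints between covariate values that a hypothesis class imposes.

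Our partition lemma extends the method of Alon et al. (2021), who disambiguate partial concepts by repeatedly shrinking a count of shattered sets. Shattering by lists appears in list learning (Charikar and Pabbaraju, 2023). Our tests between convex sets follow Le Cam (1973) and Juditsky and Nemirovski (2009). The information bounds draw on Yang and Barron (1999), Russo and Zou (2016) and Asadi et al. (2018). The moment matching method is that of Lepski et al. (1999).

## 2 Background and Notation

### 2.1 Statistical Set Up

Covariates lie in a set $\mathcal X$ and labels in $[k]$. To set measurability aside we take $\mathcal X$ countable. The proofs only use restrictions of hypotheses to finite sets. Let $\Delta$ be the simplex of label distributions.

**Models and risks.** A *state* is a pair $(p,v)\in\Sigma=\Delta\times[0,1]$, consisting of a label distribution and a value. A *model* $\mathcal H$ is a non-empty set of maps $h=(p_h,v_h):\mathcal X\to\Sigma$. We observe $n\ge2$ independent pairs with $X_i\sim Q$ and $Y_i\mid X_i\sim p_h(X_i)$. The minimax risk is
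$$R_n=\inf_{\hat\theta}\ \sup_{Q,\ h\in\mathcal H}\mathbb E\big|\hat\theta-\mathbb E_Q\,v_h(X)\big|,$$
where $Q$ ranges over all distributions. We call $\mathcal H$ *estimable* if $R_n\to0$. The fixed design risk is
$$\bar R_n=\sup_{x_1,\dots,x_n}\ \inf_{\hat\theta}\ \sup_{h\in\mathcal H}\mathbb E\Big|\hat\theta-\frac1n\sum_i v_h(x_i)\Big|.$$
Conditioning on the covariates gives $R_n\le\bar R_n+n^{-1/2}$.

**Examples of values.** The choice $v=1-\max_yp_y$ gives the Bayes risk. If the label records a treatment and an outcome, $v$ can be a conditional counterfactual mean. We do not require $v$ to be a function of $p$, so unmeasured confounding and failures of overlap are allowed.

### 2.2 Distances and Lists

We write $\|\cdot\|$ for the Euclidean norm and $H(p,q)=\|\sqrt p-\sqrt q\|$ for the Hellinger distance. Recall that $\mathrm{TV}\le H$, and that $H^2$ is jointly convex and subadditive over products. The distance between states is $\max\{H(p,q),|v-v'|\}$. A *list* is a finite non-empty set of states. Constants $c,C$ depend only on $k$ unless stated otherwise.

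**Definition 1.** The model $\delta$-**realises** lists $A_1,\dots,A_D$ on points $x_1,\dots,x_D$ if, for every selection $a_i\in A_i$, some $h\in\mathcal H$ has $h(x_i)$ within distance $\delta$ of $a_i$ for all $i$. The points need not be distinct.

## 3 Characterising Estimable Models

### 3.1 The confusion dimension

One label drawn from a randomly chosen state depends only on the average label distribution. Two lists are therefore hard to tell apart if they can be averaged to nearly the same label distribution.

**Definition 2.** Lists $A,B$ are $(\varepsilon,\delta)$-**confusable** if there are $(p,v)\in\operatorname{conv}A$ and $(q,v')\in\operatorname{conv}B$ with
$$v-v'\ge\varepsilon,\qquad H(p,q)\le\delta .$$
The **confusion dimension** $d(\varepsilon,\delta)$ is the supremum of $D$ such that, on some $x_1,\dots,x_D$, the model $\delta$-realises both $(A_i)$ and $(B_i)$, with every pair $A_i,B_i$ being $(\varepsilon,\delta)$-confusable.

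The two families are realised separately. No hypothesis has to mix entries of $(A_i)$ with entries of $(B_i)$.

**Theorem 1.** *Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon/8$ and $d=d(\varepsilon,\delta)$. For every model:*

1. $\displaystyle \bar R_n\le\varepsilon+C\,\frac{(d+1)\log^2(n/\delta)}{\delta^2n}$.
2. *If $d\ge200/\varepsilon^2$ and $n\le\min\{\sqrt d/4,\ 1/(100\delta^2)\}$, then $R_n\ge\varepsilon/16$.*
3. *If $200/\varepsilon^2\le n\le\min\{d,\ 1/(100\delta^2)\}$, then $\bar R_n\ge\varepsilon/16$.*

All proofs are in Appendix A. To compare the bounds, put $M=\sup_{\delta\le\varepsilon/8}\min\{\sqrt{d(\varepsilon,\delta)},\delta^{-2}\}$. Once $M\ge30/\varepsilon$, error below $\varepsilon/16$ requires of order $M$ samples. Taking $\delta^{-2}=2M+64/\varepsilon^2$ forces $d\le M^2$, so polynomially many samples in $M$ and $1/\varepsilon$ give error $2\varepsilon$. Neither $\sqrt d$ nor $d/\delta^2$ can be improved in general.

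**Proposition 1.** *For every $D$ there is a model with $d(1/2,\delta)\ge D$ for all $\delta$ and $R_n\le(3/4)^{\lfloor n/(4\sqrt D)\rfloor}$. For $\varepsilon\le1/2$, $\delta\le\varepsilon/8$ and $n\ge\delta^{-2}$, there is a model with $d(\varepsilon,\delta)\le Cn\delta^2$ and $R_n\ge1/4$.*

The characterisation also has a form without scales. Call $(A,B)$ an *obstruction* if it is $(\varepsilon,0)$-confusable for some $\varepsilon>0$. A model *contains* this obstruction if, for every $D$ and $\delta>0$, it $\delta$-realises both $(A,\dots,A)$ and $(B,\dots,B)$ on some $x_1,\dots,x_D$.

**Theorem 2.** *For every model the following are equivalent:*

- *(a) $R_n\to0$;*
- *(b) $\bar R_n\to0$;*
- *(c) for every $\varepsilon>0$ there is $\delta>0$ with $d(\varepsilon,\delta)<\infty$;*
- *(d) the model contains no obstruction.*

The lower bound uses a single covariate distribution. Hence revealing $Q$ to the estimator, or giving it unlimited unlabelled data, makes no further model estimable.

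### 3.2 Models with finitely many states

Suppose that all hypotheses take values in a finite set $G\subset\Sigma$, as when a multiclass hypothesis is observed through a fixed noisy channel. Let $d_0$ be the supremum of $D$ such that the model $0$-realises $(A_i)$ and $(B_i)$ on some $D$ points, with every $(A_i,B_i)$ an obstruction.

**Corollary 1.** *With constants depending on $G$: if $d_0=\infty$, then $R_n\ge c$ for all $n$. Otherwise*
$$R_n,\ \bar R_n\le C\sqrt{(d_0+1)/n}\,\log n,$$
*and $\bar R_n\ge c$ whenever $C\le n\le d_0$.*

So at small constant accuracy the fixed design sample complexity of every such model is $d_0+1$, up to logarithms.

### 3.3 Existence of doubly robust estimators

Call an estimator *doubly robust* for two models if it is uniformly consistent over their union, and *multiply robust* in the case of several models. Unlike learnability, estimability is not preserved by finite unions.

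**Corollary 2.** *Let $\mathcal H_1,\dots,\mathcal H_K$ be estimable. A multiply robust estimator fails to exist if and only if there are $a\ne b$ and an obstruction $(A,B)$ with the following property. For every $D$ and $\delta>0$ there are $D$ points on which $\mathcal H_a$ $\delta$-realises $(A,\dots,A)$ and $\mathcal H_b$ $\delta$-realises $(B,\dots,B)$.*

## 4 Minimax Rates for Lipschitz Functionals

We now let the value be a function of the label distribution. Let $\Omega\subset\Delta$ be compact and convex, let $\Phi:\Omega\to[0,1]$ be $L$-Lipschitz, and let $\mathcal P$ be a non-empty class of maps $\mathcal X\to\Omega$. The target is $\mathbb E\,\Phi(p(X))$. In this section lists are subsets of $\Omega$, realisation is measured by $H$ alone, and constants may depend on $L$.

The *deviation* of a segment $[p,q]$ is
$$\max_{0\le w\le1}\big|(1-w)\Phi(p)+w\Phi(q)-\Phi((1-w)p+wq)\big|.$$

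**Definition 3.** A list is $(\rho,r)$-**curved** if its convex hull contains a segment of Euclidean length at most $r$ and deviation greater than $\rho$. The **Jensen dimension** $J_n(\rho,r)$ is the supremum of $D$ such that $\mathcal P$ $n^{-2}$-realises $(\rho,r)$-curved lists on some $D$ points. Put
$$\rho_n=\inf\{\rho>0:\ J_n(\rho,r)\le nr^2\text{ for all }0<r\le2\}.$$

**Theorem 3.** *For every class $\mathcal P$ and every Lipschitz $\Phi$,*
$$R_n,\ \bar R_n\le C\big(n^{-1/2}+\rho_n\log^3n\big).$$

The class may be arbitrarily complex along sets on which $\Phi$ is affine. The bound also adapts to smoothness. Suppose $J_n(\rho,r)\le D$ for all $\rho\ge1/n$, with $D\ge1$. Then only segments shorter than $\sqrt{D/n}$ matter. So $\rho_n=O(\sqrt{D/n})$, which improves to $O(D/n)$ if $\Phi$ has a Lipschitz gradient.

**Theorem 4.** *Suppose all coordinates of all points of $\Omega$ are at least $\kappa>0$, and let constants depend on $\kappa$.*

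1. *Let $\mathcal P$ be convex, let $\Phi$ have at most $b$ affine pieces on each segment, and let $\Phi\circ p$ be non-constant for some $p\in\mathcal P$. Then*
$$c\Big(n^{-1/2}+\frac{\rho_n}{\log^4n}\Big)\le R_n\le C\big(n^{-1/2}+\rho_n\log^3n\big),$$
*where $c$ also depends on $b$ and on the oscillation of $\Phi\circ p$.*
2. *For any Lipschitz $\Phi$ and any segment of length $r$ and deviation $\rho$, some class with values in that segment has $R_n\ge\rho/4$, while $J_n(\rho',r')\le C(1+nr^2)$ for all $\rho'\ge4Ln^{-2}$ and all $r'$.*

The first part gives the minimax rate class by class. The second shows that the threshold $nr^2$ in Definition 3 is of the right order for every functional.

## 5 Examples

### 5.1 Treatment Effects with Coupled Nuisance Functions

Let $e$ be the propensity score and $\mu$ the mean of a binary outcome under treatment. A bounded outcome reduces to this case by replacing it with a Bernoulli draw. Under unconfoundedness the counterfactual mean has states
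$$p=(1-e,\ e(1-\mu),\ e\mu),\qquad v=\mu .$$
For two states, the expression defining the deviation equals
$$\frac{w(1-w)\,|e-e'|\,|\mu-\mu'|}{(1-w)e+we'} .$$
This is the product of errors behind the doubly robust estimator of Robins et al. (1994). Theorem 3 extends that cancellation to the flat directions of any Lipschitz functional.

Now let $\mathcal X$ be infinite and let $e:\mathcal X\to\{1/4,3/4\}$ be arbitrary. In $\mathcal H_+$ put $\mu=e$, and in $\mathcal H_-$ put $\mu=1-e$. Each model is estimable at rate $n^{-1/2}$ from the fraction of treated units. However, weights $(3/4,1/4)$ on the two states give $p=(5/8,3/16,3/16)$ in both models, with values $3/8$ and $5/8$. By Corollary 2 no doubly robust estimator exists. Since $\mathcal H_+$ and $\mathcal H_+\cup\mathcal H_-$ have the same propensity class and the same outcome class, those two classes cannot decide estimability.

### 5.2 Bayes Risk and Optimal Policy Value

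The Bayes risk for a finite loss matrix is a minimum of finitely many affine functions of $p$. The optimal policy value in an experiment with fixed assignment probabilities is a maximum of such functions. Theorem 4 applies to both.

Take binary classification over a convex class of regression functions with values in $[\kappa,1-\kappa]$. Let $\operatorname{fat}(\rho)$ be the largest size of a set on which $p-1/2$ attains every sign pattern with margin $\rho$. Appendix B shows that, up to constants and an additive $O(n^{-2})$,
$$\rho_n\asymp\rho_n^*:=\sup\{\rho>0:\operatorname{fat}(\rho)>n\rho^2\},\qquad \sup\emptyset=0 .$$
For $s$-Hölder functions of $D$ variables this is $n^{-s/(2s+D)}$, which for $D=1$ is the exponent of Lepski et al. (1999) for the $L_1$ norm. For bounded linear functions on the ball of an infinite-dimensional Hilbert space, $\operatorname{fat}(\rho)\asymp\rho^{-2}$. The minimax rate is then $n^{-1/4}$ up to logarithms.

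## 6 Conclusion

The confusion dimension decides which averages can be estimated over which hypothesis classes, and with it the existence of uniformly consistent doubly robust estimators. The Jensen dimension gives an upper bound for all Lipschitz functionals, and the minimax rate for piecewise affine functionals over convex classes. We do not obtain a class by class rate for smooth functionals, and we have not optimised the logarithms. Our estimators solve finite games of exponential size, so efficient computation remains open, as does the case of general label spaces.

## References

- Alon, Hanneke, Holzman and Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Antos, Devroye and Györfi (1999). Lower bounds for Bayes error estimation. *IEEE TPAMI*.
- Asadi, Abbe and Verdú (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
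- Balakrishnan, Kennedy and Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Cai, Kalavasis, Mamali, Mehrotra and Zampetakis (2025). What makes treatment effects identifiable? arXiv:2506.04194.
- Charikar and Pabbaraju (2023). A characterization of list learnability. *STOC*.
- Donoho and Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- Gu, Yin, Cai and Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hirshberg and Wager (2021). Augmented minimax linear estimation. *Annals of Statistics*.
- Hu and Peale (2023). Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS*.
- Juditsky and Nemirovski (2009). Nonparametric estimation by convex programming. *Annals of Statistics*.
- Kennedy (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.
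- Kong and Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Polyanskiy and Wu (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Robins and Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Robins and Rotnitzky (2001). Comment on "Inference for semiparametric models: some questions and an answer". *Statistica Sinica*.
- Robins, Rotnitzky and Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
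- Russo and Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
- Yang and Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.

## A Proofs

### A.1 A partition lemma

Let $G$ be finite. For $V\subset G^n$ write $V|_S$ for its projection onto the coordinates $S$. Fix any family of *bad* pairs $(A,B)$ of non-empty subsets of $G$ with $|A|,|B|\le m$. A *cube* of $(V,W)$ is a set $S\subset[n]$ together with bad pairs $(A_i,B_i)_{i\in S}$ such that
$$\prod_{i\in S}A_i\subset V|_S,\qquad\prod_{i\in S}B_i\subset W|_S .$$
The empty cube counts when $V$ and $W$ are non-empty.

**Lemma 1.** *Let $U\subset G^n$ be non-empty, and suppose all cubes of $(U,U)$ have $|S|\le d$. Put $t=(2m+2)\,d\log(1+n|G|^{2m})$. Then $U\times U$ has a partition into at most $(1+n|G|^2)^t$ rectangles $V\times W$ with the following property. At all but at most $t$ coordinates $i$, no bad pair has $A\subset V|_i$ and $B\subset W|_i$. At the exceptional coordinates $V|_i$ and $W|_i$ are singletons.*

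*Proof.* Let $N_i(V,W)$ count the cubes with $S\subset\{i,\dots,n\}$, so that $N_1(U,U)\le(1+n|G|^{2m})^d$. Put $\eta=1/(2m+2)$. We scan the coordinates in order, keeping a current pair $(V,W)$ that starts at $(U,U)$.

At coordinate $i$ put $N=N_i(V,W)$. Call $a\in G$ *left heavy* if
$$N_{i+1}(\{u\in V:u_i=a\},W)>(1-\eta)N .$$
Define *right heavy* by restricting $W$ instead.

We claim that no bad pair $(A,B)$ has all of $A$ left heavy and all of $B$ right heavy. Otherwise $N'=N_{i+1}(V,W)$ satisfies $(1-\eta)N<N'\le N$. Each of the at most $2m$ restrictions destroys fewer than $\eta N$ of these $N'$ cubes. A cube that survives each restriction extends, by placing $(A,B)$ at $i$, to a further cube of $(V,W)$. Hence
$$N>2N'-2m\eta N>(2-2\eta-2m\eta)N=N,$$
a contradiction.

Now run the scan on $(u,u')\in U\times U$. If $u_i$ is left heavy and $u_i'$ is right heavy, do nothing. Otherwise record $(i,u_i,u'_i)$ and restrict $V$ and $W$ to these values. The count never increases, stays at least one, and is multiplied by at most $1-\eta$ at each entry of the record. So a record has at most $t$ entries, and there are at most $(1+n|G|^2)^t$ records.

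A record determines the current pair at every step. The pairs producing it are those with the recorded values at recorded coordinates and heavy values elsewhere. These are separate conditions on $u$ and $u'$, so they define a rectangle. The claim gives its stated property. ∎

### A.2 Proof of Theorem 1

Let $G\subset\Sigma$ be finite and $U\subset G^n$. Each $u\in U$ defines a product law $P_u$ for $Y\in[k]^n$ and an average value $\theta_u$. Let $R(U)$ be the minimax risk for $\theta_u$ over estimators with values in $[0,1]$. The risk is convex in the estimator and linear in a prior on $U$. By the minimax theorem, $R(U)$ is the largest Bayes risk.

For lists $A,B$ define
$$g_\lambda(A,B)=\max\{v-v'-\lambda H^2(p,q):(p,v)\in\operatorname{conv}A,\ (q,v')\in\operatorname{conv}B\}.$$

**Lemma 2.** *Let $\lambda\ge1$ and $\varepsilon\ge0$. Call $(A,B)$ bad if $|A|,|B|\le k+1$ and $g_\lambda(A,B)>\varepsilon$. If all cubes of $(U,U)$ have size at most $d$, then*
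$$R(U)\le\varepsilon+C\lambda(d+1)\log^2(2n|G|)/n .$$

*Proof.* Fix a prior $\Pi$. Draw $u\sim\Pi$, then $Y\sim P_u$, then a fresh $u'$ from the posterior. The Bayes risk is at most $\mathbb E|\theta_u-\theta_{u'}|$. The variable $Z=n(\theta_u-\theta_{u'})/(2\lambda)$ is symmetric.

Take a rectangle $V\times W$ from Lemma 1 and put $g_i=g_\lambda(V|_i,W|_i)$. By Carathéodory's theorem, $g_i\le\varepsilon$ at non-exceptional coordinates. Always $g_i\le1$, so $\sum_ig_i\le n\varepsilon+t$. Let $M=\sum_u\Pi(u)P_u$ and
$$M_V=\sum_{u\in V}\Pi(u)e^{n\theta_u/\lambda}P_u,\qquad M_W=\sum_{u\in W}\Pi(u)e^{-n\theta_u/\lambda}P_u .$$
The triple $(u,u',y)$ has probability $\Pi(u)\Pi(u')P_u(y)P_{u'}(y)/M(y)$. By Cauchy–Schwarz, $\sum_{u\in V}\Pi(u)P_u(y)e^{n\theta_u/(2\lambda)}\le\sqrt{M(y)M_V(y)}$, and likewise for $W$. Therefore
$$\mathbb E\big[e^Z\mathbf 1\{(u,u')\in V\times W\}\big]\le\sum_y\sqrt{M_V(y)M_W(y)} .\tag{1}$$

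For $\phi\in\mathbb R^k$, $(p,v)\in\operatorname{conv}V|_i$ and $(q,v')\in\operatorname{conv}W|_i$, consider
$$\sum_{y\in[k]}\big(p_ye^{-\phi(y)}+q_ye^{\phi(y)}\big)-2+\frac{v-v'}\lambda .$$
This is convex in $\phi$ and affine in the pair of states, which ranges over a compact convex set. Its infimum over $\phi$ is $(v-v')/\lambda-H^2(p,q)\le g_i/\lambda$. By Sion's minimax theorem, for any $\tau>0$ a single $\phi_i$ makes it at most $g_i/\lambda+\tau$ for all these pairs. Using $z\le e^{z-1}$,
$$e^{(v-v')/\lambda}\Big(\sum_yp_ye^{-\phi_i(y)}\Big)\Big(\sum_yq_ye^{\phi_i(y)}\Big)\le e^{g_i/\lambda+\tau}.$$
For $y\in[k]^n$ put $\phi(y)=\sum_i\phi_i(y_i)$. Multiply the last inequality over $i$ and sum over $V\times W$ with weights $\Pi(u)\Pi(u')$. With Cauchy–Schwarz this gives
$$\Big(\sum_y\sqrt{M_VM_W}\Big)^2\le\Big(\sum_yM_Ve^{-\phi}\Big)\Big(\sum_yM_We^{\phi}\Big)\le e^{(n\varepsilon+t)/\lambda+n\tau}.$$
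Let $\tau\to0$ and sum (1) over the rectangles, of which there are $N$, say. Symmetry and Jensen's inequality give
$$\mathbb E|Z|\le\log(2\,\mathbb Ee^Z)\le\log(2N)+\frac{n\varepsilon+t}{2\lambda}.$$
The Bayes risk is thus at most $\varepsilon+t/n+2\lambda\log(2N)/n$, and Lemma 1 bounds $t$ and $N$. ∎

**Upper bound.** Fix the design. Let $G$ be a net of $\Sigma$ of radius $\min\{\delta,n^{-2}\}$, with $\log|G|\le C\log(n/\delta)$. Round each vector $(h(x_i))_i$ to $G^n$, and let $U$ be the set of results. Rounding changes the law of the labels by at most $n^{-3/2}$ in total variation and the target by at most $n^{-2}$.

Take $\lambda=\delta^{-2}$. As values lie in $[0,1]$, every bad pair is $(\varepsilon,\delta)$-confusable. The lists of any cube are $\delta$-realised by $\mathcal H$. So cubes have size at most $d(\varepsilon,\delta)$, and Lemma 2 proves part 1.

**Lower bounds.** For part 2, take witnesses for Definition 2 of finite length $D\ge\max\{200/\varepsilon^2,16n^2\}$. Let $\alpha_i,\beta_i$ be distributions on $A_i,B_i$ whose means $(p_i,v_i)$, $(q_i,v_i')$ show that the pair is confusable. Let $X=x_I$ with $I$ uniform on $[D]$, and reveal $I$ to the estimator. The first prior draws $a_i\sim\alpha_i$ independently and picks a hypothesis realising this selection. The second uses the $\beta_i$.

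Replacing hypotheses by the selected states changes each law of the data by at most $\sqrt n\delta$ in total variation. The sampled indices are distinct with probability at least $1-n^2/(2D)$. Given distinct indices, the labels are then independent, with laws $p_I$ under one prior and $q_I$ under the other. So the two laws of the data satisfy
$$\mathrm{TV}\le3\sqrt n\,\delta+\frac{n^2}{2D}<\frac13 .$$

Let $\theta_*=\sum_i(v_i+v_i')/(2D)$. By Chebyshev's inequality, the average selected value is within $\varepsilon/8$ of its mean except with probability $16/(D\varepsilon^2)<1/12$. Since $\delta\le\varepsilon/8$, the target is then at least $\theta_*+\varepsilon/4$ under the first prior and at most $\theta_*-\varepsilon/4$ under the second. Comparing an estimator with $\theta_*$ shows that its two probabilities of error at least $\varepsilon/4$ sum to at least $1-1/3-1/6=1/2$. Hence $R_n\ge\varepsilon/16$.

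For part 3 take $D=n$ and observe each index once. The same argument applies without the collision term. ∎

### A.3 Proofs of Theorem 2 and the corollaries

**Theorem 2.** The dimension is non-decreasing in $\delta$. So Theorem 1 gives (c)$\Rightarrow$(b) and (a)$\Rightarrow$(c), and we already know (b)$\Rightarrow$(a). A contained obstruction makes $d(\varepsilon,\delta)$ infinite for some $\varepsilon$ and all $\delta$, so (c)$\Rightarrow$(d).

Suppose instead that $d(\varepsilon,1/j)=\infty$ for all $j$. By Carathéodory's theorem we may write each list as a $(k+1)$-tuple, so a pair of lists is a point of the compact space $\Sigma^{2k+2}$. Cover this space by finitely many sets of diameter at most $1/j$ in the maximum metric. A long enough witness has $j$ pairs in one of these sets. Any one of them, $(A^j,B^j)$, is $(\varepsilon,1/j)$-confusable, and its two constant families are $2/j$-realised on the corresponding $j$ points. Pass to a subsequence along which the tuples and the mixing weights converge. The limit is an obstruction contained in the model. ∎

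**Corollary 1.** Let $A,B\subset G$ not form an obstruction. The cone generated by the polytope $\operatorname{conv}A-\operatorname{conv}B$ is closed and does not contain $(0,1)$. So there is $\Lambda$ with $v-v'\le\Lambda\|p-q\|_1\le2\Lambda H(p,q)$ on the two hulls. There are finitely many pairs, so one $\Lambda$ serves for all of them, and $g_\lambda(A,B)\le\Lambda^2/\lambda$.

Lemma 2 therefore applies with $\varepsilon=\Lambda^2/\lambda$ and $d=d_0$. Take $\lambda=\sqrt{n/(d_0+1)}/\log n$. If this is below one, the claimed bound is trivial. Finally, the obstructions in $G$ are all $(\varepsilon,0)$-confusable for a common $\varepsilon>0$. The lower bounds follow from Theorem 1 with $\delta$ small. ∎

**Corollary 2.** The stated property makes the union contain an obstruction. Conversely, suppose the union $\delta$-realises both constant families on $K^2D$ points. Divide the points into $K$ equal blocks. Some $\mathcal H_a$ realises $(A,\dots,A)$ on block $a$. Otherwise, joining the selections missed by each $\mathcal H_a$ on its block gives a selection missed by the union. Dividing this block again gives $D$ points on which, in addition, some $\mathcal H_b$ realises $(B,\dots,B)$. One pair $(a,b)$ recurs as $D\to\infty$ with $\delta=1/D$, and $a\ne b$ because each model is estimable. Now apply Theorem 2. ∎

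### A.4 Proof of Theorem 3

**Lemma 3.** *If a list $A$ is not $(\rho,r)$-curved, then every finitely supported random point $\xi\in\operatorname{conv}A$ satisfies*
$$|\mathbb E\Phi(\xi)-\Phi(\mathbb E\xi)|\le\rho\big(2(k+1)+8\,\mathbb E\|\xi-\mathbb E\xi\|^2/r^2\big).$$

*Proof.* First let $\xi$ take two values at distance $\sigma$, with weights $1-w$ and $w$. Let $F:[0,1]\to\mathbb R$ be $\Phi$ minus its chord along this segment, and put $N=\lceil2\sigma/r\rceil$. The second differences of $F$ on the grid $j/N$ are at most $2\rho$ in absolute value. So the sequences $\rho j(N-j)\pm F(j/N)$ are concave and vanish at both ends, giving $|F(j/N)|\le\rho j(N-j)$. Between grid points $F$ is within $\rho$ of its linear interpolant. Thus
$$|F(w)|\le\rho+\rho N^2w(1-w)\le\rho\big(2+8w(1-w)\sigma^2/r^2\big),$$
and $w(1-w)\sigma^2$ is the variance of $\xi$.

In general, Carathéodory's theorem reduces $\xi$ to at most $k+2$ atoms while preserving $\mathbb E\xi$, $\mathbb E\|\xi\|^2$ and $\mathbb E\Phi(\xi)$. Reveal in turn whether $\xi$ equals each atom. The conditional means form a martingale with at most $k+1$ two-point steps, whose expected conditional variances sum to the variance of $\xi$. Apply the first case to each step. ∎

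**Partitions.** Fix $\rho>\rho_n$ and a design. Round to an $n^{-2}$-net $G$ of $(\Omega,H)$ to obtain $U\subset G^n$, with target $\theta_u=n^{-1}\sum_i\Phi(u_i)$. This changes the risk by at most $C/n$. Put $r_j^2=2^{j-1}/n$ for $0\le j\le j^*=\lceil\log_2n\rceil+1$.

For each $j$, apply Lemma 1 with the bad pairs $(A,\{a\})$, where $A$ is $(\rho,r_j)$-curved, $|A|\le2k$ and $a\in G$. Cubes have size at most $J_n(\rho,r_j)\le2^{j-1}$. For any fixed $u'\in U$, the rectangles meeting $U\times\{u'\}$ partition $U$ into at most $\exp(C2^j\log^2n)$ cells $V$. No $V|_i$ is $(\rho,r_j)$-curved, since singletons are not curved and any curved list has a curved sublist of size at most $2k$. For $j=0$ the dimension is zero, so we use the single cell $U$. Write $V^{(j)}$ for the cell of $u$ at level $j$.

**Information bounds.** By the minimax theorem it suffices to bound the Bayes risk under an arbitrary prior on $U$. Put
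$$\hat p_i=\mathbb E[u_i\mid Y_{<i}],\qquad\hat\theta=\frac1n\sum_i\Phi(\hat p_i).$$
Let $Z\in\{\pm1\}$ be the sign of $\theta_u-\hat\theta$, so the risk is $\mathbb E[Z(\theta_u-\hat\theta)]$. Define
$$\mathcal F_{j,i}=\sigma(Z,V^{(0)},\dots,V^{(j)},Y_{<i})\ \ (j\le j^*),\qquad\mathcal F_{j^*+1,i}=\sigma(Z,u,Y_{<i}).$$
Let $p_{j,i}=\mathbb E[u_i\mid\mathcal F_{j,i}]$, and let $q_{j,i}$ be the law of $Y_i$ given $\mathcal F_{j,i}$. These can differ, because $Z$ depends on all the labels. However, $Y_i$ has law $u_i$ given $(u,Y_{<i})$. Pinsker's inequality and the chain rule give
$$\sum_i\mathbb E\|q_{j^*+1,i}-u_i\|^2\le2I(Z;Y\mid u)\le2\log2 .$$
Conditional Jensen then gives $\sum_i\mathbb E\|q_{j,i}-p_{j,i}\|^2\le2\log2$ for every $j$. Similarly, $Y_i$ has law $\hat p_i$ given $Y_{<i}$, so for $j\le j^*$,
$$\sum_i\mathbb E\|q_{j,i}-\hat p_i\|^2\le2I(Z,V^{(0)},\dots,V^{(j)};Y).$$
Bounding information by the logarithm of the number of values, we obtain
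$$\sum_i\mathbb E\|p_{0,i}-\hat p_i\|^2\le C,\qquad\sum_i\mathbb E\|p_{j+1,i}-p_{j,i}\|^2\le C2^j\log^2n .\tag{2}$$
For $j=j^*$ the second bound holds because its left side is at most $2n$.

**Telescoping.** Given $\mathcal F_{j,i}$, the point $p_{j+1,i}$ lies in $\operatorname{conv}V^{(j)}|_i$ and has mean $p_{j,i}$, while $Z$ is fixed. Lemma 3 and (2) therefore give
$$\frac1n\sum_i\mathbb E\big[Z(\Phi(p_{j+1,i})-\Phi(p_{j,i}))\big]\le C\rho\Big(1+\frac{2^j\log^2n}{nr_j^2}\Big)\le C\rho\log^2n .$$
The Lipschitz property and (2) give $n^{-1}\sum_i\mathbb E|\Phi(p_{0,i})-\Phi(\hat p_i)|\le Cn^{-1/2}$. Since $p_{j^*+1,i}=u_i$, summing over $0\le j\le j^*$ bounds the risk by $C(n^{-1/2}+\rho\log^3n)$. Let $\rho\downarrow\rho_n$. ∎

### A.5 Proof of Theorem 4

We use the two-point inequality: for laws $P,P'$ of the data and numbers $a,a'$,
$$\mathbb E_P|\hat\theta-a|+\mathbb E_{P'}|\hat\theta-a'|\ge|a-a'|\,(1-\mathrm{TV}(P,P')).\tag{3}$$
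Let $E_\ell(f)$ be the uniform distance from a continuous $f:[0,1]\to\mathbb R$ to the polynomials of degree at most $\ell$. There are two probability measures on $[0,1]$ with the same first $\ell$ moments whose integrals of $f$ differ by $2E_\ell(f)$ (Lepski et al., 1999; Wu and Yang, 2016). By Carathéodory's theorem they can be taken finitely supported.

**Lemma 4.** *If $f$ is continuous, has at most $b$ affine pieces, and has maximal distance $\rho$ from its chord, then $E_\ell(f)\ge\rho/(128b^2\ell^4)$ for all $\ell\ge1$.*

*Proof.* Subtract the chord, so that $f(0)=f(1)=0$ and $\|f\|_\infty=\rho$. Let $g$ be a best approximation, with error $E\le\rho$. The Markov brothers' inequality gives $\|g'\|_\infty\le4\ell^2\rho$ and $\|g''\|_\infty\le8\ell^4\rho$.

On the grid $j/N$, each second difference of $f$ is at most $8\ell^4\rho/N^2+4E$ in absolute value, and at most $2b$ of them are non-zero. A sequence on $\{0,\dots,N\}$ vanishing at both ends is bounded by $N/4$ times the sum of its absolute second differences. So $|f(j/N)|\le4b\ell^4\rho/N+2bNE$. Moving off the grid adds at most $2E+4\ell^2\rho/N$. Hence $\rho\le8b\ell^4\rho/N+4bNE$. Take $N=16b\ell^4$. ∎

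**Part 1.** The upper bound is Theorem 3. For the lower bound, take $0<\rho<\rho_n$. For some $r\le2$ we have $J_n(\rho,r)\ge D:=\lfloor nr^2\rfloor+1$. Take witnesses $x_i,A_i$ for $i\le D$, with segments $[p_i,q_i]\subset\operatorname{conv}A_i$ as in Definition 3. Write $p_i(s)=p_i+s(q_i-p_i)$ and $f_i(s)=\Phi(p_i(s))$.

For each $s\in[0,1]^D$, some member of $\mathcal P$ is within $n^{-2}$ of $p_i(s_i)$ at every $x_i$. To see this, write each $p_i(s_i)$ as the mean of a distribution on $A_i$, average the realising hypotheses over the product of these distributions, and use convexity of $\mathcal P$ and of $H^2$. At a cost of $C/n$ in risk we may therefore use the exact laws $p_i(s_i)$.

Let $X=x_I$ with $I$ uniform on $[D]$ and revealed. Define two priors by drawing the $s_i$ independently from the moment matching measures of the $f_i$, always giving the larger integral to the first prior. By Lemma 4, the prior means of the target differ by at least $\rho/(64b^2\ell^4)$. Under each prior its variance is at most $L^2r^2/D\le L^2/n$.

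Condition on the indices, and suppose $i$ occurs $N_i$ times. Relative to $p_i^{\otimes N_i}$, its labels have density $\prod_a(1+s_i\zeta(Y_a))$, where $\zeta=(q_i-p_i)/p_i$. Under $p_i$, the variable $\zeta$ has mean zero and variance at most $r^2/\kappa$. Expanding the product gives orthogonal terms, and those of degree at most $\ell$ agree under the two priors. The two mixtures at index $i$ therefore satisfy
$$\mathrm{TV}^2\le\sum_{j>\ell}\binom{N_i}j(r^2/\kappa)^j .$$
Now $\mathbb E\binom{N_i}j\le(n/D)^j/j!$ and $nr^2\le D\le4n+1$. Summing over $i$, the two laws of the data satisfy
$$\mathrm{TV}\le D\Big(\sum_{j>\ell}\frac{\kappa^{-j}}{j!}\Big)^{1/2}\le(4n+1)\,2^{-\ell/2}e^{1/\kappa}\le\frac12$$
for $\ell=\lceil C\log n\rceil$. Apply (3) to the two prior means and let $\rho\uparrow\rho_n$. This gives $R_n\ge c\rho_n/\log^4n-Cn^{-1/2}$.

Finally, fix $p\in\mathcal P$ and two points at which $\Phi\circ p$ differs. Let $Q$ be supported on them, with mass $1/2$ or $1/2+1/(4\sqrt n)$ on the first. Then $\mathrm{TV}\le1/2$, and (3) gives $R_n\ge cn^{-1/2}$. The two bounds together prove part 1.

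**Lemma 5.** *Let $\|p-q\|\le r$, and suppose all coordinates of $p_0=(1-w)p+wq$ are at least $\kappa$. Put $N=\lceil e^{nr^2/\kappa}\rceil$, and let $X\in\{0,1\}^N$ have independent $\mathrm{Ber}(w)$ coordinates. Let $P_0$ be the law of $n$ observations with label distribution $p_0$. Let $P_j$ be their law when the label distribution is $p$ if $x_j=0$ and $q$ if $x_j=1$. Then $\mathrm{TV}(P_0,N^{-1}\sum_{j\ge1}P_j)\le1/2$.*

*Proof.* Under $P_0$ and given the label, the one-observation likelihood ratios for different $j$ are independent with mean one. Each has unconditional second moment at most $1+r^2/\kappa$. So the $\chi^2$ divergence of the mixture from $P_0$ is at most $(1+r^2/\kappa)^n/N\le1$. ∎

**Part 2.** Use the $N+1$ hypotheses of Lemma 5, with $w$ attaining the deviation. The last $N$ share a target, which differs by $\rho$ from that of the first. So (3) gives $R_n\ge\rho/4$.

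For $\rho'\ge4Ln^{-2}$, a $(\rho',r')$-curved list has two elements at Euclidean distance greater than $4n^{-2}$. No point is within Hellinger distance $n^{-2}$ of both. Realising $D$ such lists needs $2^D$ hypotheses, so $J_n(\rho',r')\le\log_2(N+1)\le C(1+nr^2)$. ∎

### A.6 Proof of Proposition 1

For the first claim take $\mathcal X=[D]$ and binary labels. Include all deterministic labellings, with $v=0$, and the constant hypothesis $(\mathrm{Ber}(1/2),1/2)$. Then $d(1/2,\delta)\ge D$. Estimate $1/2$ if some point is seen with both labels, and $0$ otherwise. This is exact for deterministic labellings.

The uniform distribution minimises the probability of a repeated point. So a batch of $\lceil2\sqrt D\rceil+1\le4\sqrt D$ observations contains a repeat with probability at least $1-e^{-2}$. Under the constant hypothesis each batch thus shows conflicting labels with probability at least $1/4$, which gives the bound.

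For the second claim apply Lemma 5 with $w=1/2$ and $p,q=\mathrm{Ber}(1/2\pm4\delta)$. Give the constant hypothesis $v=0$ and the others $v=1$. By (3), $R_n\ge1/4$.

The label distributions of the three states are at Hellinger distance at least $4\delta$ from each other, and every element of a $\delta$-realised list is within $\delta$ of one state. Suppose each of two lists stays near a single state. If it is the same state, their values differ by at most $2\delta<\varepsilon$. If not, their hulls are at Hellinger distance at least $2\delta$. So in every confusable pair one list has elements near two different states. Each of the two families can do this at no more than $\log_2(N+1)$ indices. Hence $d(\varepsilon,\delta)\le2\log_2(N+1)\le Cn\delta^2$. ∎

## B Derivation of the Rate for Binary Classification

Identify a label distribution with its probability $p$ of label one, so $\Phi(p)=\min\{p,1-p\}$. Only segments $[1/2-a,1/2+a']$ with $a,a'>0$ have non-zero deviation. Such a segment has length $\sqrt2(a+a')$ and deviation $2aa'/(a+a')$.

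A $(\rho,r)$-curved list therefore has points more than $\rho/2$ away on both sides of $1/2$, and $r>\rho$. For $\rho>2n^{-2}$, the inequality $J_n(\rho,r)>nr^2$ thus implies $\operatorname{fat}(\rho/2-n^{-2})>n\rho^2$. Hence $\rho_n\le2\rho_n^*+2n^{-2}$.

Conversely, suppose $\operatorname{fat}(\rho)>n\rho^2$. On a shattered set, the convex hull of the shattering functions contains the cube of radius $\rho$ about $1/2$, as its support function dominates that of the cube. So the class exactly realises the lists $\{1/2\pm\rho/3\}$, which have length below $\rho$ and deviation $\rho/3$. Taking $r=\rho$ in Definition 3 gives $\rho_n\ge\rho^*_n/3$. ∎
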